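\documentclass[letterpaper]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\drn}{{!n}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\algdeg}[1]{[\Q(#1):\Q]}

\begin{document}

\title{Closed Form Nash Equilibria of Nearly Derangement Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every large $n$ we construct an $n$-player $2$-action game with integer payoffs and a unique, fully mixed Nash equilibrium in which every probability is expressible by square roots, yet has degree at least $\drn/8^n$ ($\drn$ is the derangement number). Degree $d=(\drn)^{1-o(1)}$ is attained inside $\Q(2^{1/d})$, with binomial minimal polynomials for all but $o(n)$ players. If all $n$ minimal polynomials of a unique equilibrium are binomials, then their degrees are at most $(n-1)^{n/2}=(\drn)^{1/2+o(1)}$, and the exponent $1/2$ is best possible.
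\end{abstract}

\section{Introduction}

Orzech and Rinard~\cite{OR25} found, for each $n\ge4$, an $n$-player $2$-action game with integer payoffs whose only Nash equilibrium (NE) cannot be written in radicals. In~\cite{OR26} they raised the degree of the equilibrium probabilities to the derangement number $\drn\approx n!/e$. This is the natural benchmark, since the indifference equations of such a game have at most $\drn$ isolated complex solutions with nonzero coordinates~\cite{Ber75,MM97}. Their minimal polynomials also have full symmetric Galois group and no zero coefficient. Both properties enter their argument that the NE is costly to play, because a number of huge degree may still have a short formula or a short minimal polynomial.

This note asks whether that can happen for an equilibrium. \emph{How large can the degree of a unique NE be if it has a closed form, or if its minimal polynomials are sparse?} A game has only $n2^n$ payoffs, far too few to prescribe the coefficients of a polynomial of degree near $\drn$. Nevertheless, square roots alone reach $\drn$ up to the cube of the number of action profiles. Throughout, a \emph{game} has two actions per player and integer payoffs, and $y_i$ is the probability of the first action of player $i$.

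\begin{proposition}\label{prop:sqrt}
For all sufficiently large $n$, some $n$-player game has a unique NE $y$, which is fully mixed and satisfies for all $i\in[n]$:
\begin{enumerate}
\item $\algdeg{y_i}\ge\drn/8^n$,
\item $\Q(y_i)$ is obtained from $\Q$ by successively adjoining at most $n\log_2n$ real square roots. In particular, the minimal polynomial of $y_i$ has a $2$-group as its Galois group.
\end{enumerate}
\end{proposition}

At a slightly lower degree no nesting is needed, and most of the minimal polynomials are \emph{binomials} $t^d-c$.

\begin{proposition}\label{prop:pure}
Let $k,m\ge2$, $n=m+k+1$ and $d=k^m-(-1)^m$. Some $n$-player game has a unique NE $y$, which is fully mixed and satisfies:
\begin{enumerate}
\item $\Q(y_i)=\Q(2^{1/d})$ for all $i\in[n]$, so every $y_i$ has degree $d$,
\item the minimal polynomials of $y_1,\ldots,y_m$ are binomials,
\item given $k,m,i$ and fair random bits, one can sample exactly from $(y_i,1-y_i)$ in expected time polynomial in $n$.
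\end{enumerate}
For $k=\lceil n/\log n\rceil$ we have $\log d=n\log n-n\log\log n-O(n)$, so $d=(\drn)^{1-o(1)}$.
\end{proposition}

Thus a degree of $(\drn)^{1-o(1)}$ does not by itself make an equilibrium costly to play. Selmer's trinomial, which~\cite{OR26} offers as an example of what item 3 of their result rules out, occurs as well: up to the change $t\mapsto-t$, it is the minimal polynomial of a probability in a unique NE, in every even degree up to $(\drn)^{1-o(1)}$ (Proposition~\ref{prop:selmer}).

Item 2 of Proposition~\ref{prop:pure} exempts a vanishing fraction of the players. If nobody is exempt, the attainable degree falls to roughly its square root.

\begin{proposition}\label{prop:limit}
Let $n\ge2$, and let $y$ be a unique (or merely isolated) NE of an $n$-player game. Suppose that every $y_i$ has the form $a_i+b_ic_i^{1/d_i}$ with $a_i,b_i\in\Q$, $c_i\in\Q_{>0}$ and $d_i$ a positive integer. Then
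\[
\algdeg{y_1,\ldots,y_n}\le(n-1)^{n/2}.
\]
Conversely, among games with a unique NE that is fully mixed and has only binomial minimal polynomials:
\begin{enumerate}
\item if $n-5$ is a prime congruent to $3$ modulo $4$, there is one with $\algdeg{y_1,\ldots,y_n}=(n-5)^{(n-4)/2}$, which is within a factor $O(n^2)$ of the bound,
\item for every large $n$, there is one with $\algdeg{y_i}\ge(\drn)^{1/2-o(1)}$ for some $i$.
\end{enumerate}
\end{proposition}

In particular, when $n\ge5$, a unique NE of degree $\drn$ has a probability that is not of this form.\footnote{At $n=5$ the bound is $32<44$. Passing from $n-1$ to $n$ multiplies the bound by at most $2\sqrt{n-1}$, and the derangement number by at least $n-1$.} We do not determine whether the factor $8^n$ in Proposition~\ref{prop:sqrt} can be removed for large $n$ by allowing arbitrary radicals.

The closest earlier constructions come from universality theorems. Bubelis~\cite{Bub79} realizes every real algebraic number as an equilibrium payoff, with three players and many actions. Datta~\cite{Dat03} and Vigeral and Viossat~\cite{VV16} encode polynomial systems in $2$-action games. The latter use repeated squaring, which spends about $\log k$ extra players on \emph{each} variable raised to the power $k$. With $n$ players this leads to closed forms of degree $2^{\Theta(n)}$, whereas $\drn=2^{\Theta(n\log n)}$. We know of no earlier closed form example of superexponential degree. Our gain comes from letting about $k$ extra players serve \emph{all} the variables at once. In Proposition~\ref{prop:sqrt} the same device is applied recursively to the extra players, so that they too contribute to the degree.

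\section{Use of AI}

The question, proofs and text of this note were produced by an AI model (Claude), which was asked to pose and answer a new question about~\cite{OR26}. No step relies on machine computation. The proofs have not been refereed.

\section{Definitions}

A polynomial is \emph{multi-affine} if it has degree at most $1$ in each variable. All multi-affine polynomials below have rational coefficients. As in~\cite{OR26}, we describe a game by the \emph{advantages} $f_i(x)$ of the first action over the second. Each $f_i$ is multi-affine and does not involve $x_i$. Any such list comes from a game: pay player $i$ the value of $f_i$ for the first action and $0$ for the second, and clear denominators. A point $x\in[0,1]^n$ is a NE if and only if for all $i$
\begin{equation}\label{eq:ne}
f_i(x)>0\ \Rightarrow\ x_i=1,\qquad f_i(x)<0\ \Rightarrow\ x_i=0.
\end{equation}
We often name a player by its variable. We write $x^a=\prod_jx_j^{a_j}$ and $\one=(1,\ldots,1)$.

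The first lemma is the anchor game of~\cite{OR26} with movable targets.

\begin{lemma}\label{lem:cycle}
Let $r\ge2$. Suppose that players $x_1,\ldots,x_r$ have advantages $f_j=x_{j+1}-\ell_{j+1}$ for $j<r$ and $f_r=\ell_1-x_1$, where $\ell_1,\ldots,\ell_r\in(0,1)$ depend only on other players. Then these $r$ players satisfy~\eqref{eq:ne} if and only if $x_j=\ell_j$ for all $j$.
\end{lemma}
\begin{proof}
Under~\eqref{eq:ne}, a nonzero sign of $x_{j+1}-\ell_{j+1}$ passes to $x_j-\ell_j$, and a nonzero sign of $x_1-\ell_1$ passes, reversed, to $x_r-\ell_r$. One trip around the cycle gives a contradiction. The converse is clear.
\end{proof}

The second lemma is classical~\cite{Bes40,Mor53}. We include its short proof.

\begin{lemma}\label{lem:rad}
Let $K\subset\R$ be a number field, and let $\gamma_1,\ldots,\gamma_s>0$ each have a positive integer power in $K$. Put $\Lambda=\{a\in\Z^s\mid\gamma^a\in K\}$. Then monomials $\gamma^a$ from distinct cosets of $\Lambda$ are linearly independent over $K$. Hence $[K(\gamma):K]=[\Z^s:\Lambda]$.
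\end{lemma}
\begin{proof}
Let $\mu=\gamma^a$, and let $d\ge1$ be minimal with $\mu^d\in K$. A monic factor of $t^d-\mu^d$ over $K$ of degree $j$ has constant term $\pm\mu^j$. So $t^d-\mu^d$ is irreducible, and $\mu$ has trace $0$ unless $a\in\Lambda$. Given a linear relation among monomials from distinct cosets, divide by any one of them and take the trace from $K(\gamma)$ to $K$. This shows that its coefficient is $0$. Finally, the monomials span $K(\gamma)$.
\end{proof}

In particular, a positive number has a binomial minimal polynomial if and only if one of its positive integer powers is rational.

\paragraph{Simple points:}
Call $\alpha\in\R^a$ \emph{simple} if it is a common zero of $a$ multi-affine polynomials whose gradients at $\alpha$ are linearly independent. These polynomials may involve all the variables. The coordinates of a simple point are algebraic. Taking rational linear combinations gives multi-affine polynomials that vanish at $\alpha$ and whose gradients there approximate any given vector. Two generating sets of one ideal have the same span of gradients at a common zero, so independence may be checked on either set.

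\section{Proof of Proposition~\ref{prop:sqrt}}

There are four steps. In the first, we write a tower of radical extensions as a multi-affine system, without adding variables.

Fix $k=2^L\ge2$ and $m\ge k$. Put $k_i=k/2^i$ for $0\le i\le L$, $m_0=m$, and $m_{i+1}=k_i$ for $i<L$. \emph{Level} $i$ consists of variables $z_i=(z_{i,1},\ldots,z_{i,m_i})$. Note that $k_i\le m_i$ and $k_L=1$. The total number of variables is $a=m+2k-2$.

At a level $i<L$ we compute with power series in $t$ modulo $t^{k_i+1}$, and $[t^r]$ denotes the coefficient of $t^r$. Define
\[
E_i=\prod_{l=1}^{m_i}(1-z_{i,l}t),\qquad
H_{i,r}=(1-t)^{-m_i}\Bigl(\frac{1-t}{1+t}\Bigr)^r\quad(0\le r\le k_i).
\]
Since $\frac{1-t}{1+t}-1$ vanishes to order exactly $1$, the $H_{i,r}$ form a basis of $\Q[t]/(t^{k_i+1})$. All have constant term $1$. So the series $D_{i,r}=\frac12(H_{i,r}-H_{i,0})$, $1\le r\le k_i$, form a basis of the series with constant term $0$. Define $\rho_{i,r}\in\Q[z_i]$ by
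\[
E_i^{-1}=H_{i,0}+\sum_{r=1}^{k_i}(1-\rho_{i,r})D_{i,r}.
\]
If $s\in\{\pm1\}^{m_i}$ has exactly $r'\le k_i$ negative entries, then $E_i^{-1}=H_{i,r'}$ at $z_i=s$. Therefore
\begin{equation}\label{eq:signs}
\rho_{i,r}(s)=-1\ \text{ if }r=r',\qquad\rho_{i,r}(s)=1\ \text{ if }r\ne r'.
\end{equation}
For $c\in\Q^m$, the \emph{tower} is the system of $a$ equations
\begin{equation}\label{eq:tower}
z_{0,j}^{k}=c_j\quad(j\in[m]),\qquad
z_{i+1,r}^{k_{i+1}}=\rho_{i,r}(z_i)\quad(0\le i<L,\ r\in[k_i]).
\end{equation}

\begin{proposition}[The tower is multi-affine]\label{prop:tower}
Every real solution of~\eqref{eq:tower} with nonzero coordinates is simple.
\end{proposition}
\begin{proof}
Set $\Phi_{L,j}=z_{L,j}$. For $i=L-1,\ldots,0$, $j\in[m_i]$ and $r\in[k_i]$, set
\begin{gather*}
W_i=H_{i,0}+\sum_{l=1}^{k_i}(1-\Phi_{i+1,l})D_{i,l},\\
\Phi_{i,j}=[t^{k_i}]\,W_i\prod_{l\ne j}(1-z_{i,l}t),\qquad
\Psi_{i,r}=[t^r]\,W_iE_i.
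\end{gather*}
By induction, the coefficients of $W_i$ are multi-affine in the levels $>i$, and $\Phi_{i,j},\Psi_{i,r}$ are multi-affine in the levels $\ge i$.

Let $I_i$ be the ideal generated by the equations of~\eqref{eq:tower} whose left side has level $>i$. We claim that the $\Psi_{i',r}$ with $i'\ge i$ generate $I_i$, and that $\Phi_{i,j}\equiv z_{i,j}^{k_i}$ modulo $I_i$. This is trivial for $i=L$. If it holds for $i+1$, then modulo $I_{i+1}$
\[
W_i-E_i^{-1}\equiv\sum_r\bigl(\rho_{i,r}-z_{i+1,r}^{k_{i+1}}\bigr)D_{i,r}.
\]
The $D_{i,r}$ are linearly independent over $\Q$, so the coefficients of this series generate $I_i$ modulo $I_{i+1}$. Multiplying by the unit $E_i$ does not change the ideal of coefficients, and the coefficients of $W_iE_i-1$ are $0$ and the $\Psi_{i,r}$. This proves the first assertion. Modulo $I_i$ we now have $W_i\equiv E_i^{-1}$, so
\[
\Phi_{i,j}\equiv[t^{k_i}](1-z_{i,j}t)^{-1}=z_{i,j}^{k_i},
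\]
which proves the second.

Hence the $a$ multi-affine polynomials $\Phi_{0,j}-c_j$ and $\Psi_{i,r}$ generate the ideal of~\eqref{eq:tower}. The Jacobian of~\eqref{eq:tower} is triangular, and its diagonal entries $k_iz_{i,j}^{k_i-1}$ are nonzero at the given solution.
\end{proof}

In the second step, we choose two towers whose radicals are as independent as possible.

\begin{proposition}[Degree of two towers]\label{prop:degree}
There are simple points $\alpha,\beta\in\R^a$ such that $\Q(\alpha,\beta)$ has degree at least $(k^a/16^k)^2$ and is obtained from $\Q$ by successively adjoining at most $2aL$ real square roots.
\end{proposition}
\begin{proof}
By~\eqref{eq:signs}, the point $\one$ solves the tower for $c=\one$. So for $c$ near $\one$ the tower has a positive solution near $\one$. Take $2m$ distinct primes and multiply each by a rational square that brings it near $1$. Use these numbers as the constants of two towers, and let $\alpha,\beta$ be their positive solutions. Both are simple by Proposition~\ref{prop:tower}. We take the constants so close to $1$ that the signs in~\eqref{eq:signs} persist when $s$ is multiplied coordinatewise by level $i$ of $\alpha$ or of $\beta$.

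Let $K_{-1}=\Q$, and let $K_i$ be generated by the levels $\le i$ of $\alpha$ and $\beta$. Thus $K_i$ arises by adjoining to $K_{i-1}$ the positive $k_i$-th roots of $2m_i$ positive radicands $b_j$. We prove by induction on $i$:
\begin{quote}
$(*)$ No product of a nonempty set of these $2m_i$ radicands is a square in $K_{i-1}$.
\end{quote}
For $i=0$ this follows from the choice of primes.

Assume $(*)$ for $i$. Suppose that $\prod_jb_j^{\nu_j/k_i}\in K_{i-1}$, with integers $0\le\nu_j<k_i$ not all zero. Let $g$ be the largest power of $2$ dividing all $\nu_j$. Raising to the even power $k_i/g$ shows that $\prod_jb_j^{\nu_j/g}$ is a square in $K_{i-1}$. Some exponent here is odd, which contradicts $(*)$. So Lemma~\ref{lem:rad} gives
\[
[K_i:K_{i-1}]=k_i^{2m_i},\qquad
K_i\cong K_{i-1}[Z_1,\ldots,Z_{2m_i}]/(Z_j^{k_i}-b_j)_j.
\]
If $i<L$ then $k_i$ is even, so every change of signs of the new roots is an automorphism of $K_i$ over $K_{i-1}$. For $r\in[k_i]$, negate exactly $r$ coordinates in level $i$ of $\alpha$. By~\eqref{eq:signs}, this sends the $r$-th radicand of level $i+1$ of $\alpha$ to a negative number, and all the other radicands of level $i+1$, in both towers, to positive numbers. The same holds with $\beta$ in place of $\alpha$. An automorphism of the real field $K_i$ cannot send a square to a negative number. This proves $(*)$ for $i+1$.

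The field $K_L=\Q(\alpha,\beta)$ therefore has degree $2^{2S}$ and is reached by $2S$ real square roots, where
\[
S=\sum_{i=0}^Lm_i(L-i)=aL-k\sum_{i=1}^L\frac{i}{2^{i-1}}\in[aL-4k,\,aL].\qedhere
\]
\end{proof}

In the third step, we turn a solution of multi-affine equations into a unique NE. We magnify a neighborhood of the solution until the game is close to a union of cyclic games. That games near a cyclic game have a unique NE is the idea of the second step of~\cite{OR26}.

\begin{proposition}[Magnification]\label{prop:zoom}
Let $\xi\in\R^n$, and let $\pi$ be a permutation of $[n]$ without fixed points. Suppose that for every $i$ there is a multi-affine $g_i$, not involving the $i$-th variable, with
\[
g_i(\xi)=0,\qquad\|\nabla g_i(\xi)-\mathbf e_{\pi(i)}\|_1<\tfrac12,
\]
where $\mathbf e_j$ is the $j$-th unit vector. Then some $n$-player game has a unique NE $y$, which is fully mixed and has $\Q(y_i)=\Q(\xi_i)$ for all $i$.
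\end{proposition}
\begin{proof}
Choose a rational $\eta>0$ such that the gradient inequalities hold at all points within $\ell_\infty$-distance $\eta$ of $\xi$. Write $\xi=b+\eta y$ with $b\in\Q^n$ and $y\in[\frac13,\frac23]^n$. Choose signs $s_i$ whose product over each cycle of $\pi$ is $-1$, and let $f_i(x)=s_ig_i(b+\eta x)/\eta$. Then $y$ is a fully mixed NE.

Suppose $x$ is a NE with $\Delta=\|x-y\|_\infty>0$. Note that $\Delta\le\frac23$. By the mean value theorem,
\[
\bigl|s_if_i(x)-(x_{\pi(i)}-y_{\pi(i)})\bigr|<\Delta/2.
\]
So if $|x_{\pi(i)}-y_{\pi(i)}|\ge\Delta/2$, then $f_i(x)$ is nonzero and has the sign of $s_i(x_{\pi(i)}-y_{\pi(i)})$. By~\eqref{eq:ne}, $x_i-y_i$ has that sign too, and $|x_i-y_i|\ge\frac13\ge\Delta/2$. Start at a coordinate attaining $\Delta$ and repeat this around its cycle. We return with the opposite sign, a contradiction.
\end{proof}

We say that such a $g_i$ \emph{pins} coordinate $\pi(i)$. In the last step, the players of each tower pin the coordinates of the other, so that nobody needs their own variable. A small common shift gives every coordinate the full degree.

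\begin{proposition}[From two simple points to a game]\label{prop:two}
Let $a\ge2$, let $\alpha,\beta\in\R^a$ be simple, and put $K=\Q(\alpha,\beta)$ and $h=\lceil\log_2a\rceil+1$. For every $n\ge2a+2h$, some $n$-player game has a unique NE $y$, which is fully mixed and has $\Q(y_i)=K$ for all $i$.
\end{proposition}
\begin{proof}
Choose a rational affine form $\lambda$ such that $\theta=\lambda(\alpha,\beta)$ generates $K$. For distinct conjugates $\theta',\theta''$ and $j\ge1$, the equation $(\theta'+c)^j=(\theta''+c)^j$ has finitely many solutions $c$. So after changing the constant term of $\lambda$, every coordinate of
\[
\tau=(\theta,\theta,\theta^2,\theta^4,\ldots,\theta^{2^{h-2}})\in\R^h
\]
generates $K$. The point $\tau$ satisfies the repeated squaring equations of~\cite{VV16},
\begin{equation}\label{eq:square}
T_j=T_1\cdots T_{j-1}\qquad(2\le j\le h).
\end{equation}
Modulo these, each $T_1^\nu$ with $0\le\nu\le a$ equals a product $\mu_\nu(T)$ of distinct variables, with $\mu_0=1$. For a rational $\varepsilon$ put
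\[
\xi=(\alpha+\varepsilon\theta\one,\ \beta+\varepsilon\theta\one,\ \tau,\ \tau,\ \theta,\ldots,\theta)\in\R^n.
\]
Name the coordinates $(X,Y,T,T',Z_1,\ldots,Z_r)$, where $r=n-2a-2h$. The conjugates of $\theta$ are distinct, so for all but finitely many $\varepsilon$ every coordinate of $\xi$ generates $K$.

For a multi-affine $g$ vanishing at $\alpha$, expand $g(X-\varepsilon T_1\one)=\sum_{\nu=0}^a\varepsilon^\nu g^{(\nu)}(X)T_1^\nu$ and define
\[
\hat g=\sum_{\nu=0}^a\varepsilon^\nu g^{(\nu)}(X)\mu_\nu(T).
\]
This is multi-affine, involves only $X,T$, and vanishes at $\xi$. As $\varepsilon\to0$, its gradient at $\xi$ tends to $(\nabla g(\alpha),0,\ldots,0)$. Since $\alpha$ is simple, for small $\varepsilon$ each $X_j$ is pinned by some $\hat g$. Likewise each $Y_j$ is pinned by a polynomial in $Y,T$. Fix such an $\varepsilon$ outside the finite exceptional set.

The $(X,Y,T)$-part of $\xi$ is simple. To see this, take the $2a$ polynomials $\hat g$ obtained from the defining equations of $\alpha$ and $\beta$, the affine equation $T_1=\lambda(X-\varepsilon T_1\one,Y-\varepsilon T_1\one)$, and~\eqref{eq:square}. Replacing $\mu_\nu$ by $T_1^\nu$ does not change their ideal. In the coordinates $(X-\varepsilon T_1\one,Y-\varepsilon T_1\one,T)$, the Jacobian is then block triangular with invertible diagonal blocks.

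So each $T_j$ is pinned by a polynomial in $X,Y,T$, and by symmetry each $T'_j$ is pinned by a polynomial in $X,Y,T'$. Adding $Z_l-T_1$ to the polynomial that pins $T_1$ gives one that pins $Z_l$. Now let $\pi$ consist of the transpositions $(X_j\ Y_j)$, the transpositions $(T_j\ T'_j)$ for $j\ge2$, and the cycle $(T_1\ T'_1\ Z_1\cdots Z_r)$. For every coordinate $i$, the polynomial pinning $\pi(i)$ does not involve $i$. Proposition~\ref{prop:zoom} applies.
\end{proof}

For large $n$, let $a=\lfloor n/2\rfloor-\lceil\log_2n\rceil-1$, let $k$ be the power of $2$ in $(a/6,a/3]$, and let $m=a-2k+2\ge k$. Apply Proposition~\ref{prop:two} to the points of Proposition~\ref{prop:degree}. Item 2 holds because $2aL\le n\log_2n$. The function $\kappa16^{-\kappa}$ is increasing on $[\frac16,\frac13]$ and exceeds $\frac1{10}$ at $\frac16$. Taking $\kappa=k/a$ gives
\[
\algdeg{y_i}\ge(k^a/16^k)^2\ge(a/10)^{2a}=(n/20)^n\,2^{-O(\log^2n)}.
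\]
Since $\drn\le n!\le en(n/e)^n$ and $20/e<8$, item 1 holds for large $n$. Proposition~\ref{prop:sqrt} is proved.

\section{Proof of Proposition~\ref{prop:pure}}

Magnification shifts the probabilities and so does not preserve binomials. We therefore begin with an exact simulation of polynomial systems. The basis used in its proof is that of Chung--Yao interpolation~\cite{CY77}.

\begin{proposition}[$\delta$ extra players give total degree $\delta$]\label{prop:sim}
Let $\delta\ge2$ and $n=m+\delta$. Let $F_1,\ldots,F_m\in\Q[x_1,\ldots,x_m]$ have total degree at most $\delta$, where $F_i$ may involve $x_i$. Put
\[
\ell_j(x)=\frac1{m+2}\Bigl(\frac1j+\sum_{i=1}^m\frac{x_i}{j-i}\Bigr)\qquad(m<j\le n).
\]
There is an $n$-player game whose NEs are exactly the points $(x,\ell_{m+1}(x),\ldots,\ell_n(x))$ such that $x\in[0,1]^m$ satisfies~\eqref{eq:ne} with $F_i$ in place of $f_i$.
\end{proposition}
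\begin{proof}
Also put $\ell_0=1$ and $\ell_j=x_j$ for $j\in[m]$. Homogenize, so that the $\ell_j$ become linear forms in $m+1$ variables and the $F_i$ become forms of degree $\delta$. Every square submatrix of the Cauchy matrix $(1/(j-i))_{0\le i\le m<j\le n}$ is invertible. Hence any $m+1$ of $\ell_0,\ldots,\ell_n$ are linearly independent.

Fix $i\in[m]$, and consider the products of $\delta$ distinct forms among the $m+\delta$ forms $\ell_j$ with $j\ne i$. The $m$ forms omitted from one product have a nonzero common zero. That product does not vanish there, while all the other products do. So the products are linearly independent. There are $\binom{m+\delta}{\delta}$ of them, so they are a basis of the forms of degree $\delta$.

Expand $F_i$ in this basis, and replace $\ell_0$ by $1$ and every other $\ell_j$ by the variable $x_j$. The result $f_i$ is multi-affine, does not involve $x_i$, and equals $F_i$ whenever $x_j=\ell_j$ for all $j>m$. Give it to player $i$. For $j>m$ the form $\ell_j$ maps $[0,1]^m$ into $(0,1)$. Give the last $\delta$ players the advantages of Lemma~\ref{lem:cycle} with these targets. They satisfy~\eqref{eq:ne} exactly when $x_j=\ell_j$ for all $j>m$, and the claim follows.
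\end{proof}

Next we choose the system. Let $\delta=k+1$, read indices modulo $m$, and put
\[
F_i=2^{-b_i}-x_i^kx_{i+1},\qquad b_1=\cdots=b_{m-1}=k+1,\quad b_m=k+2.
\]
If $x$ satisfies~\eqref{eq:ne} for $F$, then no $x_i$ is $0$, since $x_i=0$ gives $F_i>0$. Writing $x_i=2^{-u_i}$, the conditions~\eqref{eq:ne} become
\[
u_i=\max\{0,(b_i-u_{i+1})/k\}\qquad(i\in[m]).
\]
The right side is a contraction in the $\ell_\infty$ norm, so there is exactly one solution. Substitution shows that it is
\[
u_i=1+\frac{(-k)^{i-1}}{1-(-k)^m}\in(0,2).
\]
The game of Proposition~\ref{prop:sim} therefore has a unique NE $y$. It is fully mixed, with $y_i=2^{-u_i}$ for $i\le m$ and $y_j=\ell_j(y_1,\ldots,y_m)$ for $j>m$.

The number $d=|1-(-k)^m|$ is coprime to $k$, so each $u_i$ has denominator exactly $d$. Hence for $i\le m$, $y_i$ generates $\Q(2^{1/d})$ and has minimal polynomial $t^d-2^{-du_i}$. Any complex embedding of this field other than the inclusion multiplies each of $y_1,\ldots,y_m$ by a root of unity different from $1$. The coefficients of $\ell_j$ are positive, so the embedding sends $y_j$ to a number with smaller real part. Thus the $y_j$ with $j>m$ generate the field too. This proves items 1 and 2.

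The rationals $u_i$ have $O(n\log n)$ bits. Using the series for $\log2$ and $\exp$, any coordinate of $y$ can be approximated within $2^{-p}$ in time polynomial in $n+p$. To sample, reveal the bits of a uniform $U\in[0,1]$ one at a time, refining the approximation of $y_i$, until it is certain whether $U<y_i$. More than $p$ rounds are needed with probability $O(2^{-p})$. This proves item 3. The estimate of $d$ follows from $\log d=(n-k-1)\log k+O(1)$, and Proposition~\ref{prop:pure} is proved.

The same simulation produces Selmer's trinomials.

\begin{proposition}[Selmer's trinomials]\label{prop:selmer}
Let $k\ge2$, and let $d$ be even with $2\le d<k^{n-2k-1}$. Some $n$-player game has a unique NE $y$ in which $y_1$ has minimal polynomial $t^d+t-1$.
\end{proposition}
\begin{proof}
Put $m=n-2k$, and let $b_2,\ldots,b_m$ be the base-$k$ digits of $d$, most significant first, with leading zeros allowed. Apply Proposition~\ref{prop:sim} with $\delta=2k$ to
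\[
F_1=1-x_1-x_m,\qquad F_2=x_1^{b_2}-x_2,\qquad F_j=x_{j-1}^kx_1^{b_j}-x_j\quad(3\le j\le m).
\]
Monomials take values in $[0,1]$, so~\eqref{eq:ne} forces $F_j=0$ for $j\ge2$. Hence $x_m=x_1^d$, and $F_1=1-x_1-x_1^d$ decreases from $1$ to $-1$ on $[0,1]$. So the only solution has $x_1$ equal to the zero of this function. For even $d$, $t^d+t-1$ is obtained by $t\mapsto-t$ from $t^d-t-1$, which is irreducible over $\Q$~\cite{Sel56}.
\end{proof}

\section{Proof of Proposition~\ref{prop:limit}}

There are three steps. The first is the upper bound.

Let $I=\{i\mid0<y_i<1\}$, which we may assume is nonempty. For $i\in I$ write $y_i=a_i+b_i\gamma_i$, where $\gamma_i>0$ has a rational power and $b_i\ne0$ (for rational $y_i$ take $a_i=0$ and $\gamma_i=1$). Let $\Lambda=\{a\in\Z^I\mid\gamma^a\in\Q\}$. By Lemma~\ref{lem:rad}, $\algdeg{y_1,\ldots,y_n}=[\Z^I:\Lambda]$.

In every $f_j$ with $f_j(y)=0$, substitute $x_i=a_i+b_iz_i$ for $i\in I$ and $x_i=y_i$ for $i\notin I$. Split the resulting multi-affine polynomial into parts according to the coset of $\Lambda$ containing each exponent vector. By Lemma~\ref{lem:rad}, every part vanishes at $z=\gamma$. Let $V\subseteq\Lambda$ be the set of differences of two exponent vectors occurring in a common part.

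Suppose that some nonzero $w\in\R^I$ is orthogonal to $V$. Moving from $\gamma$ to $z_i=\gamma_i\exp(sw_i)$ multiplies all the monomials of a part by the same factor. So each $f_j$ that vanishes at $y$ vanishes along the corresponding curve. The other $f_j$ belong to players outside $I$, and keep their signs for small $s$. We get a nonconstant curve of NEs through $y$, which is impossible.

Hence $V$ contains $|I|$ linearly independent vectors. Their entries lie in $\{0,\pm1\}$, and each has at most $n-1$ nonzero entries because $f_j$ does not involve $x_j$. Hadamard's inequality gives
\[
[\Z^I:\Lambda]\le(n-1)^{|I|/2}\le(n-1)^{n/2}.
\]

In the second step, we build games from matrices. Uniqueness will follow from the usual monotonicity argument (see Rosen~\cite{Ros65}) in logarithmic coordinates. Four extra players keep the probabilities away from $0$.

\begin{proposition}[Monomial games]\label{prop:mono}
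Let $M\in\{0,\pm1\}^{m\times m}$ be invertible, with $M+M^{\mathsf T}$ negative semidefinite and with $r$ nonzero diagonal entries. Some game with $m+2r+4$ players has a unique NE $y$, which is fully mixed and has only binomial minimal polynomials. Its coordinates together generate a field of degree $|\det M|$. For $i\le m$, the degree of $y_i$ is the least common denominator of row $i$ of $M^{-1}$.
\end{proposition}
\begin{proof}
Take distinct primes $p_1,\ldots,p_m$, and for $i\le m$ let $y_i\in(0,1)$ be a rational multiple of $\prod_jp_j^{(M^{-1})_{ij}}$. For a row vector $a\in\Z^m$, $y^a$ is rational if and only if $aM^{-1}\in\Z^m$. So Lemma~\ref{lem:rad} gives the stated degrees for $y_1,\ldots,y_m$ and the field they generate. Moreover $c_i=y^{M_i}$ is rational, where $M_i$ is row $i$ of $M$. Write $M_i=M_i^+-M_i^-$ for its positive and negative parts.

The extra players come in pairs $(w,v)$, a variant of the pairs in~\cite{VV16}. Their advantages are $f_w=v-\frac12$ and $f_v=\phi-w\psi$, where $\phi,\psi\ge0$ depend on other players. In a NE:
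\begin{itemize}
\item If $\phi>0$ then $v\ge\frac12$. Otherwise $w=0$, so $f_v>0$ and $v=1$.
\item If $\phi>\psi$ then $f_v>0$, so $v=1$.
\item If $0<\phi<\psi$ then $w=\phi/\psi$, and hence $v=\frac12$. Indeed, a larger $w$ forces $v=0$ and then $w=0$, and a smaller $w$ forces $v=1$ and then $w=1$.
\end{itemize}
Put $P=x_1\cdots x_m$, and choose rationals $0<b'<b<y_1\cdots y_m$. Add a pair $(w,v)$ with $(\phi,\psi)=(b,P)$ and a pair $(w',v')$ with $(\phi,\psi)=(b',P)$. For each $i$ with $M_{ii}\ne0$, necessarily $M_{ii}=-1$, add a pair $(w_i,v_i)$ with $(\phi,\psi)=(x_i,2)$. Player $i\le m$ has advantage
\[
f_i=v\,x^{M_i^+}-(1-v)\,c_i\,x^{M_i^-}+v'-\tfrac12,
\]
where a factor $x_i$ in $x^{M_i^-}$ is replaced by $2w_i$. Setting $x_i=y_i$, and every pair to $(\phi/\psi,\frac12)$, gives a fully mixed NE. Each of its coordinates is a positive rational multiple of some $y^a$, $a\in\Z^m$. It remains to show that there is no other NE.

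Consider any NE, and suppose $P\le b'$. Then $v=1$ and $v'\ge\frac12$, so $f_i=x^{M_i^+}+(v'-\frac12)$ is a sum of two nonnegative terms. The first is positive if $P>0$, and the second if $P=0$. So all $x_i=1$, contradicting $P\le b'$.

Thus $P>b'$. It follows that $v'=\frac12$, that all $x_i>0$, and that $2w_i=x_i$ for the added pairs. Also $v<1$, since $v=1$ would give all $x_i=1$, then $P>b$, and so $v=\frac12$. Put
\[
\lambda=\log\frac v{1-v}\ge0,\qquad u_i=\log\frac{x_i}{y_i}.
\]
Then $f_i$ has the sign of $(Mu)_i+\lambda$. It is not negative, because $x_i>0$. If it is positive, then $x_i=1$ and $u_i>0$. So all the summands on the left of
\[
\sum_iu_i\bigl((Mu)_i+\lambda\bigr)=u^{\mathsf T}Mu+\lambda\log\frac P{y_1\cdots y_m}
\]
are nonnegative. On the right, $u^{\mathsf T}Mu\le0$. If $\lambda>0$ then $P\le b$, which makes the last term negative. Hence $\lambda=0$ and all the summands vanish. So no $f_i$ is positive, $Mu=0$, and $u=0$. The pairs are then determined as well.
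\end{proof}

In the last step we choose $M$. For a prime $q\equiv3\pmod4$, Paley's construction~\cite{Pal33} gives a skew-symmetric matrix $M$ of order $q+1$, with entries $\pm1$ off the diagonal, such that $MM^{\mathsf T}=qI$. Proposition~\ref{prop:mono} yields $n=q+5$ players and field degree $q^{(q+1)/2}$. This is item 1.

For item 2 we use a theorem of Alon and Vu~\cite{AV97}: the largest absolute value of an entry of $B^{-1}$, over invertible $B\in\{0,1\}^{h\times h}$, is $h^{(1/2+o(1))h}$. Take an extremal $B$ with $h=\lfloor n/2\rfloor-5$, and put
\[
A=\begin{pmatrix}0&B\\-B^{\mathsf T}&0\end{pmatrix}.
\]
The inverse of $A$ is skew-symmetric and contains $B^{-1}$ as a block. Choose $i\ne j$ such that $\mu=(A^{-1})_{ij}$ has $|\mu|=h^{(1/2+o(1))h}$. Let $M$ be $A$ with the diagonal entries at $i$ and $j$ changed to $-1$. Then $M+M^{\mathsf T}$ is negative semidefinite.

If $M\xi=s\,\mathbf e_i$ for a scalar $s$, then $\xi=A^{-1}\bigl((s+\xi_i)\mathbf e_i+\xi_j\mathbf e_j\bigr)$. Thus $\xi_i=\mu\xi_j$ and $\xi_j=-\mu(s+\xi_i)$. For $s=0$ this forces $\xi_i=\xi_j=0$ and then $\xi=0$, so $M$ is invertible. For $s=1$ it gives
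\[
(M^{-1})_{ii}=-1+\frac1{1+\mu^2},
\]
a rational number whose denominator is at least $1+\mu^2$. Proposition~\ref{prop:mono} now gives a game with $2h+8$ players in which
\[
\algdeg{y_i}\ge1+\mu^2=n^{(1/2+o(1))n}=(\drn)^{1/2+o(1)}.
\]
Let the remaining two or three players play the game of Lemma~\ref{lem:cycle} with all targets equal to $\frac12$. This proves item 2, and with it Proposition~\ref{prop:limit}.

\end{document}
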